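\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title[Hyperplane Refinement without Merging]{Worst-Case Exponents of Hyperplane Refinement without Merging for Two-Stage Stochastic Programs with Fixed Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many partition-based methods for two-stage stochastic programs cut the uncertainty space with hyperplanes and replace each cell by its conditional mean. We determine the best exponent that such a method can guarantee when cells are never merged. Consider problems with a dual polytope of $K+1$ vertices, recourse cost in $[0,1]$, bounded data with a density, and a compact convex first-stage set of fixed dimension. In the worst case, the smallest optimality gap attainable with $N=\exp(K^\beta)\ge K$ cells is $KN^{-\max\{1,\beta/(1-\beta)\}+o(1)}$, as $K\to\infty$ with $\beta$ bounded away from $1$. The answer is the same if each step may split a cell into $K^{o(1)}$ arbitrary convex pieces. In particular, some problems are solved exactly by $O(\log^2(1/\epsilon))$ convex cells, yet every such refinement needs $\epsilon^{-1+o(1)}$ cells to reach gap $\epsilon$. For a peak-demand problem with $K$ independent uniform demands and $N\ge K^2$ in the same range, the smallest gap is $\exp(-\Theta(\ln^2N/\ln K))$.
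\end{abstract}

\maketitle

\section{Introduction}

Consider a two-stage stochastic linear program with fixed recourse,
\begin{equation}\label{eq:tssp}
z^*=\min_{x\in\X}\left\{c^\top x+\E[\Q(x,\xi)]\right\},
\end{equation}
where $\Q(x,\xi)=\min\{q^\top y\mid Wy=h^\xi-T^\xi x,\ y\ge0\}$. We make the following assumptions.
\begin{enumerate}
\item[(A1)] $\X\subseteq\R^n$ is non-empty, compact and convex.
\item[(A2)] $\xi$ has a density on a compact convex set $\Omega$, of any finite dimension, and $h^\xi$ and $T^\xi$ are affine in $\xi$.
\item[(A3)] The dual feasible set $\{\lambda\mid W^\top\lambda\le q\}$ is a polytope with at most $K+1$ vertices $\lambda^0,\dots,\lambda^K$.
\item[(A4)] $0\le\Q(x,\xi)\le1$ on $\X\times\Omega$.
\end{enumerate}
A finite partition $\PP$ of $\Omega$ defines the \emph{aggregated problem}
\begin{equation}\label{eq:agg}
z(\PP)=\min_{x\in\X}\Big\{c^\top x+\sum_{P\in\PP}\mathbb P(P)\,\Q\big(x,\E[\xi|P]\big)\Big\}.
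\end{equation}
By Jensen's inequality, $\gap(\PP):=z^*-z(\PP)$ is non-negative.

Ram\'irez-Pico \& Moreno~\cite{RM} showed that one cell per dual vertex makes the aggregation exact at an optimal solution. Their generalized adaptive partition-based method (GAPM) approaches such a partition by successive refinement. As a refinement step for a broad family of problems, they propose cutting one or more current cells with a hyperplane. We ask how good a partition obtained in this way can be, if all cuts are chosen optimally and with full knowledge of the problem.

A \emph{$b$-split partition} is obtained from $\{\Omega\}$ by repeatedly dividing a cell into at most $b$ convex bodies with disjoint interiors. Boundaries have probability zero and are ignored. Hyperplane refinement without merging is the case $b=2$. For fixed $n\ge1$, define
\[
\Gamma_b(K,N)=\sup\ \inf\{\gap(\PP)\mid \PP\text{ is a $b$-split partition},\ |\PP|\le N\},
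\]
where the supremum is over all problems satisfying (A1)--(A4).

Throughout, $n$ and $\delta\in(0,1)$ are fixed, $K\to\infty$, and $b$ and $N$ are integers depending on $K$ such that
\begin{equation}\label{eq:range}
2\le b\le K^{o(1)},\qquad K\le N\le\exp(K^{1-\delta}).
\end{equation}
We define $s$, $\beta$ and $\alpha$ by
\[
N=K^s=\exp(K^\beta),\qquad \alpha=\max\Big\{1,\frac{\beta}{1-\beta}\Big\}.
\]
Our main result is that
\begin{equation}\label{eq:main}
\Gamma_b(K,N)=K\,N^{-\alpha+o(1)}.
\end{equation}
The lower bound holds for a problem with one first-stage variable and only a random right-hand side, in which $K+1$ convex cells have gap zero. Thus the exact partition can be exponentially smaller than anything that refinement produces. Up to $N=e^{\sqrt K}$, no rule has a better worst-case exponent than rounding the recourse cost to a uniform grid. Beyond that point the exponent improves.

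Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:lower} proves the lower bound in \eqref{eq:main}, and Section~\ref{sec:upper} constructs partitions that match it. Section~\ref{sec:ex} finds the corresponding rates for two examples with independent demands, and Section~\ref{sec:concl} concludes.

\section{Literature Review}\label{sec:lit}

Improving Jensen's bound by splitting cells is the basis of the sequential approximation schemes of Birge \& Wets~\cite{BW} and Frauendorfer \& Kall~\cite{FK}, which typically cut rectangular cells parallel to an axis. Maggioni \& Spinelli~\cite{MS} survey these bounds and their relatives.

Refinement guided by dual solutions was developed by Espinoza \& Moreno~\cite{EM} for conditional value-at-risk and by Song \& Luedtke~\cite{SL} for finite distributions. Song \& Luedtke also show how cells can be merged, and they bound the size of a sufficient partition. The GAPM~\cite{RM} covers continuous distributions. Forcier \& Lecl\`ere~\cite{FL} characterize the partitions that are exact at a given point through the normal fan of the dual polyhedron. They prove convergence and an iteration bound for the method that refines by this whole fan. These works do not give lower bounds for partitions built from arbitrary hyperplane cuts.

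The closest lower bounds come from decision tree complexity. It is classical that a comparison tree which always finds the largest of $K$ numbers has at least $2^{K-1}$ leaves. Grigoriev, Karpinski \& Yao~\cite{GKY} prove an exponential bound for polynomial tests of any fixed degree. These results concern trees that never err. Cucker \& Grigoriev~\cite{CG} give lower bounds for the approximate evaluation of piecewise polynomial functions by computation trees. A gap, in contrast, is an expected error in which each mistake is weighted by its cost, and near ties are almost free. We know of no earlier determination of the trade-off between this error and the number of cells.

Several of our tools are borrowed. The lower bound uses random restrictions, which go back to Subbotovskaya~\cite{Sub}, and the distinction between heavy and light edges of a tree~\cite{ST}. The upper bound combines the familiar descending-price auction with the fact that a random order has few records~\cite{Ren}, which Chan~\cite{Chan} used to compute optima. It also relies on a theorem of Stromquist \& Woodall~\cite{SW}.

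\section{A Lower Bound for Refinement without Merging}\label{sec:lower}

We use a peak-demand problem. Capacity $x$ is bought in advance, and any shortfall against $K$ net demands is bought afterwards:
\begin{equation}\label{eq:peak}
\min_{0\le x\le1}\big\{x+\E[\Q(x,\xi)]\big\},\qquad
\Q(x,\xi)=\min\{y\ge0\mid y\ge\xi_k-x,\ k\in[K]\}.
\end{equation}
Here $[K]=\{1,\dots,K\}$ and $\Omega$ is a box contained in $(-\infty,1]^K$. The dual polytope is $\{\lambda\ge0\mid\sum_k\lambda_k\le1\}$, so (A1)--(A4) hold whenever $\xi$ has a density. For $n>1$ we add dummy variables.

\subsection{Relations between partitions and trees of affine tests}

A \emph{labelling} of a partition assigns an index in $\{0,\dots,K\}$ to each cell. We write $\kappa(\xi)$ for the label of the cell containing $\xi$, and we set $\xi_0=0$.

\begin{lemma}\label{lem:gap}
In Problem~\eqref{eq:peak},
\[
\gap(\PP)=\min_\kappa\E\Big[\max_{0\le k\le K}\xi_k-\xi_{\kappa(\xi)}\Big],
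\]
where $\kappa$ ranges over the labellings of $\PP$. In particular, the partition according to the largest of $\xi_0,\dots,\xi_K$ has at most $K+1$ convex cells and gap zero.
\end{lemma}

\begin{proof}
The function $x+\Q(x,\xi)=\max\{x,\xi_1,\dots,\xi_K\}$ is non-decreasing in $x$, so $x=0$ solves both \eqref{eq:tssp} and \eqref{eq:agg}. Hence $z^*=\E[\max_{k\ge0}\xi_k]$ and $z(\PP)=\sum_P\max_{k\ge0}\E[\xi_k\mathbf 1_P]$.
\end{proof}

It therefore suffices to bound from below, for every labelling, the expectation of the \emph{loss}
\[
\ell(\xi)=\Big(\max_{k\in[K]}\xi_k-\xi_{\kappa(\xi)}\Big)^+.
\]

A \emph{test} is an affine function $g(\xi)=a^\top\xi+a_0$ with $\|a\|_\infty=1$. A \emph{test tree} is a finite binary tree with a test $g_u$ at each internal node $u$. A point leaves $u$ by the \emph{marked} edge if $g_u(\xi)>0$, and by the unmarked edge otherwise. A \emph{chain} is a sequence of tests whose marked edges occur in that order, not necessarily consecutively, on some path from the root. Chains are counted as sequences of functions, regardless of the nodes at which they occur. We write $\binom{a}{\le m}=\sum_{i\le m}\binom ai$, which is at most $(ea/m)^m$ for $1\le m\le a$.

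\begin{lemma}\label{lem:tree}
Let $\PP$ be a $b$-split partition with at most $N$ cells, and let $\Lambda=\lceil b^2\log_2N\rceil$. There is a test tree, with a cell assigned to each leaf, that sends every interior point of a cell to a leaf assigned to that cell. For every $m$, it has at most $N\binom{\Lambda}{\le m}$ chains of length at most $m$.
\end{lemma}

\begin{proof}
Consider one split, into pieces $P_1,\dots,P_k$, where $P_1$ contains the most cells of $\PP$. For $i<j$, choose a test $g_{ij}$ that is negative on the interior of $P_i$ and positive on the interior of $P_j$. Evaluate $g_{12},\dots,g_{1k}$, and continue in $P_1$ if none is positive. Otherwise evaluate the remaining tests in a fixed order. Then continue in the piece $P_j$, $j\ge2$, that is favoured by all tests involving it, or in $P_2$ if there is none. Unfolding this procedure gives a test tree that locates interior points correctly.

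Marked edges are used only at splits where the path does not continue in $P_1$. Each such step at least halves the number of cells of $\PP$ in the current piece. A given cell therefore has at most $\log_2N$ such splits in its ancestry, and their tests form a list of length at most $\Lambda$. Every chain is a subsequence of one of these at most $N$ lists.
\end{proof}

\subsection{Construction of a hard distribution}

In our distribution only $m$ demands, at random positions, are positive. Some of them are nearly tied, at several random scales. The other demands vary so widely that a test involving them says nothing about the near ties. We will see that each positive demand singled out by the tree costs it a factor of about $K/m$ in size, and that narrowing the range of the maximum by some factor costs it about that same factor.

Fix $\gamma\in(0,1)$ and put $C=2+2/\delta$. Define
\[
m=1+\Big\lceil\frac{(1+\gamma)s}{1-\beta}\Big\rceil,\qquad
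Y=\binom{\Lambda}{\le m},\qquad \tau=N^{-C-4},\qquad M=N^{C+6}.
\]
For large $K$ we have $s\le m\le Cs\le\ln N=K^\beta$. In particular $K^m\le N^C$, so the $m$-th power of a quantity $K^{o(1)}$ is $N^{o(1)}$. Since $\Lambda/m\le2b^2\log_2K$, we obtain
\begin{equation}\label{eq:est}
4^mY=N^{o(1)},\qquad (m/K)^{m-1}\le N^{-1-\gamma}.
\end{equation}
We also set
\[
\eta_0=N^{-\gamma},\qquad \eta_r=N^{-1-\gamma}(K/m)^r\quad(1\le r\le m-2).
\]
All these numbers are at least $N^{-2}$.

A \emph{pattern} $\omega$ consists of
\begin{itemize}
\item disjoint non-empty sets $G_1,\dots,G_p\subseteq[m]$ with $p\ge1$ and $|G_p|=1$, whose \emph{order} $r(\omega)=|G_1|+\dots+|G_{p-1}|$ is at most $m-2$;
\item a sign $\sigma_i\in\{-1,1\}$ for each $i\in G_1\cup\dots\cup G_p$;
\item integer powers of two $1/8=\rho_0>\rho_1>\dots>\rho_p$, called radii, with $\rho_p\ge\eta_{r(\omega)}$.
\end{itemize}
There are at most $Y$ decreasing sequences of at most $m$ powers of two in $[N^{-2},1/2]$. Hence there are at most $m^{r+1}4^mY$ patterns of order $r$. If $\Pi$ denotes the total number of patterns, then
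\begin{equation}\label{eq:count}
Z:=\sum_\omega m^{-r(\omega)}\le m^24^mY=N^{o(1)},\qquad \Pi\le m^mZ\le N^{C+o(1)}.
\end{equation}

Now draw, all independently, a uniformly random injection $\iota:[m]\to[K]$ with image $S$, and uniform variables $\zeta_k\in[-M,0]$, $V_j\in(0,1)$ and $U_i\in(0,1/2)$. For a pattern $\omega$, put $\theta_0=1/4$ and
\begin{equation}\label{eq:point}
\theta_j=\theta_{j-1}+\rho_{j-1}V_j,\qquad
w^\omega_i=\begin{cases}\sigma_i(\theta_j-\rho_jU_i)&\text{if }i\in G_j,\\ U_i-1/4&\text{if $i$ is in no }G_j.\end{cases}
\end{equation}
Since $1/4\le\theta_j<1/2$, the point $w^\omega$ lies in $B=[-1/2,1/2]^m$. Define $\Phi:B\to[-M,1]^K$ by
\[
\Phi(w)_{\iota(i)}=\tfrac12+w_i\quad(i\in[m]),\qquad \Phi(w)_k=\zeta_k\quad(k\notin S).
\]
Let $\mu_\omega$ be the law of $\Phi(w^\omega)$. It has a density.

Fix a labelled $b$-split partition of $[-M,1]^K$ with at most $N$ cells. Take its tree from Lemma~\ref{lem:tree}, and give each leaf the label of its cell. The tree has at most $NY$ chains of length at most $m$, and in particular at most $NY$ distinct tests.

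For a test $g$ with coefficient vector $a$, let $A(g)=\{k\in[K]\mid |a_k|>\tau\}$. Define a function of $w\in\R^m$ by
\[
\tilde g(w)=\begin{cases}
g(\Phi(0))+\sum_{i:\,\iota(i)\in A(g)}a_{\iota(i)}w_i&\text{if }A(g)\subseteq S,\\
g(\Phi(0))&\text{otherwise.}\end{cases}
\]
Replacing every $g$ by $\tilde g$ gives the \emph{reduced tree}. Its randomness comes only from $\iota$ and $\zeta$.

\begin{lemma}\label{lem:reduce}
With probability $1-o(1)$, for all patterns $\omega$ simultaneously, the leaf reached by $w^\omega$ in the reduced tree is the leaf reached by $\Phi(w^\omega)$ in the original tree.
\end{lemma}

\begin{proof}
Condition on $\iota$. If $A(g)\not\subseteq S$, then $|g\circ\Phi-\tilde g|\le m/2$ on $B$. The constant $\tilde g$ contains a term $a_k\zeta_k$ with $|a_k|>\tau$, so $|\tilde g|\le m/2$ has probability at most $m/(\tau M)$.

If $A(g)\subseteq S$, then $|g\circ\Phi-\tilde g|\le m\tau/2$ on $B$, and some $w_i$ has coefficient $\pm1$ in $\tilde g$. Given all variables except $U_i$, the coordinate $w_i^\omega$ is uniform on an interval of length at least $N^{-2}/2$. So $|\tilde g(w^\omega)|\le m\tau/2$ has probability at most $2m\tau N^2$.

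Outside these events all signs agree. By \eqref{eq:est} and \eqref{eq:count}, their union has probability at most
\[
NY\Big(\frac{m}{\tau M}+2m\tau N^2\,\Pi\Big)\le N^{-1+o(1)}.\qedhere
\]
\end{proof}

The next proposition is the source of all our lower bounds.

\begin{proposition}\label{prop:key}
For large $K$, every labelled $b$-split partition of $[-M,1]^K$ with at most $N$ cells satisfies
\[
\sum_\omega\mu_\omega\big\{\ell\ge\eta_{r(\omega)}/2\big\}\ge\frac12 .
\]
\end{proposition}

\begin{proof}
We describe a walk down the reduced tree. It reads the variables $V_j$ and $U_i$ and builds a pattern on which the tree errs.

\smallskip\noindent\emph{State of the walk.}
After $j$ steps we have a node $v_j$, numbers $\theta_j$ and $\rho_j$, and values $w_i$ for $i\in D_j=G_1\cup\dots\cup G_j$. For $\theta\ge0$, let
\[
B_j(\theta)=\{w'\in\R^m\mid w'_i=w_i\text{ for }i\in D_j,\ |w_i'|\le\theta\text{ for }i\notin D_j\}.
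\]
Until the walk stops, we maintain the following invariant:
\begin{equation}\label{eq:inv}
\text{all of }B_j(\theta_j+\rho_j)\text{ passes through }v_j,\quad\text{and}\quad|w_i|\le\theta_j\text{ for }i\in D_j.
\end{equation}
It holds for $j=0$, with $v_0$ the root and $D_0=\emptyset$.

\smallskip\noindent\emph{Step $j+1$.}
Call a node $u$ \emph{open} if $\tilde g_u$ depends on a coordinate outside $D_j$. Consider the path from $v_j$ to a leaf that takes the unmarked edge at open nodes, and the edge dictated by the fixed values $w_i$ at all other nodes. For an open node $u$, the maximum of $\tilde g_u$ over $B_j(\theta)$ is a strictly increasing affine function of $\theta$. Let $t_u\in\R$ be the zero of this affine function.

For $\theta\in(\theta_j,\theta_j+\rho_j)$, define the \emph{exit} of $\theta$ as the first open node $u$ on the path with $t_u<\theta$, or as the final leaf if there is no such node. By \eqref{eq:inv}, all of $B_j(\theta)$ passes through the exit of $\theta$. The values of $\theta$ with a given exit form an interval. Different open exits carry different tests, because equal tests have equal $t_u$.

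Put $\theta_{j+1}=\theta_j+\rho_jV_{j+1}$, and let $I$ be the interval of values having the same exit as $\theta_{j+1}$. Almost surely $\theta_{j+1}$ is interior to $I$. Let $\rho_{j+1}$ be the largest power of two strictly smaller than the distance from $\theta_{j+1}$ to the nearer endpoint of $I$. Then
\begin{equation}\label{eq:room}
\theta_{j+1}\pm\rho_{j+1}\in I\subseteq(\theta_j,\theta_j+\rho_j),\qquad \rho_{j+1}<\rho_j .
\end{equation}
There are two cases.
\begin{enumerate}
\item[(a)] \emph{The exit is an open node $u$.} Let $G_{j+1}$ consist of the coordinates outside $D_j$ on which $\tilde g_u$ depends, and let $\sigma_i$ be the signs of their coefficients. Fix their values by \eqref{eq:point}. Let $v_{j+1}$ be the marked child of $u$, and put $r=|D_{j+1}|$.
\item[(b)] \emph{The exit is the leaf.} Let $i^*\notin D_j$ be the smallest index such that $\iota(i^*)$ is not the label of the leaf. Put $G_{j+1}=\{i^*\}$, $\sigma_{i^*}=1$ and $r=|D_j|$, and stop.
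\end{enumerate}
In either case, the walk \emph{fails} and stops if $r\ge m-1$, or if $r\le m-2$ and $\rho_{j+1}<\eta_r$. Hence $|D_j|\le m-2$ whenever a step begins. This shows that $i^*$ exists and that there are at most $m-1$ steps.

We check the invariant in case (a). The box $B_{j+1}(\theta_{j+1}+\rho_{j+1})$ is contained in $B_j(\theta_{j+1}+\rho_{j+1})$, which passes through $u$ by \eqref{eq:room}. Each $i\in G_{j+1}$ satisfies $\sigma_iw_i>\theta_{j+1}-\rho_{j+1}>t_u$. Therefore $\tilde g_u>0$ on the smaller box, which thus passes through $v_{j+1}$. All fixed values have modulus at most $\theta_{j+1}$, so \eqref{eq:inv} is preserved.

\smallskip\noindent\emph{A walk that does not fail finds an error.}
Such a walk ends with case (b) at some step $j+1$, and it produces a pattern $\omega$ of order $r$. The values it has fixed are coordinates of $w^\omega$. Moreover $w^\omega\in B_j(\theta_{j+1})$, so $w^\omega$ reaches the leaf. By \eqref{eq:room},
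\[
w^\omega_{i^*}\ge\theta_{j+1}-\rho_{j+1}/2\ge\theta_j+\rho_{j+1}/2\ge\theta_j+\eta_r/2,
\]
while every other coordinate of $w^\omega$ is at most $\theta_j$. Thus, for $\xi=\Phi(w^\omega)$, the coordinate $\xi_{\iota(i^*)}$ exceeds all others, including $\xi_0$, by at least $\eta_r/2$. The label of the leaf is not $\iota(i^*)$. On the event of Lemma~\ref{lem:reduce}, it follows that $\ell(\Phi(w^\omega))\ge\eta_r/2$ almost surely.

\smallskip\noindent\emph{Failure is unlikely.}
The tests at the open exits taken so far form a chain. The union of their sets $A(g)$ is contained in $S$, and its size is the current value of $r$. So the chain determines $r$, and a given chain can occur only on an event, depending on $\iota$ alone, of probability at most $(m/K)^r$. By \eqref{eq:est}, failure with $r\ge m-1$ has probability at most
\[
NY(m/K)^{m-1}\le N^{-\gamma+o(1)}.
\]

To bound the probability of the other kind of failure, prescribe the chain at the moment of failure and whether the last exit is a leaf. These data determine $r$ and the number $j+1$ of steps. Prescribe also the radii $\rho_1,\dots,\rho_j$. They are at least $N^{-2}$, so there are at most $Y$ choices.

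Condition on $\iota$, $\zeta$, $U$ and $V_1,\dots,V_{l-1}$, and suppose that the walk has followed the prescription so far. Then $\theta_l$ is uniform on an interval of length $\rho_{l-1}$, and the prescribed exit corresponds to at most one subinterval $I$. For $l\le j$, the distance from $\theta_l\in I$ to the nearer endpoint of $I$ must lie in $(\rho_l,2\rho_l]$. This has probability at most $2\rho_l/\rho_{l-1}$. For $l=j+1$, the distance must be smaller than $2\eta_r$, which has probability at most $4\eta_r/\rho_j$. The prescribed event therefore has probability at most
\[
\Big(\frac mK\Big)^r\,\frac{4\eta_r}{\rho_j}\prod_{l=1}^j\frac{2\rho_l}{\rho_{l-1}}
=2^{j+5}\Big(\frac mK\Big)^r\eta_r .
\]
The empty chain contributes at most $32\eta_0$. Every other chain has $r\ge1$, and then $(m/K)^r\eta_r=N^{-1-\gamma}$. The total is at most
\[
32N^{-\gamma}+2\cdot NY\cdot Y\cdot2^{m+5}N^{-1-\gamma}=N^{-\gamma+o(1)}.
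\]

Hence, with probability $1-o(1)$, some pattern $\omega$ has $\ell(\Phi(w^\omega))\ge\eta_{r(\omega)}/2$. The estimates do not depend on the partition, and the union bound over patterns gives the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. There is a distribution with a positive density on a box $[-M,1]^K$, where $M=N^{O(1)}$, for which Problem~\eqref{eq:peak} has the following properties. A partition into $K+1$ convex cells has gap zero, and every $b$-split partition with at most $N$ cells has gap at least $KN^{-\alpha-o(1)}$.
\end{theorem}

\begin{proof}
Take the equal mixture of $Z^{-1}\sum_\omega m^{-r(\omega)}\mu_\omega$ and the uniform distribution on the box. Lemma~\ref{lem:gap} gives the first assertion. Together with Proposition~\ref{prop:key}, it also gives
\[
\gap(\PP)\ge\frac1{8Z}\min_{0\le r\le m-2}\eta_rm^{-r}.
\]
We claim that every term of the minimum is at least $KN^{-(1+\gamma)\alpha}/\ln^2N$. For $r=0$ this follows from $K\le N$. For $r\ge1$, the bound $m\le K^\beta$ gives
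\[
\eta_rm^{-r}\ge N^{-1-\gamma}K^{(1-2\beta)r}.
\]
If $\beta\le1/2$, the right-hand side is smallest at $r=1$, and $K^{1-2\beta}=K/\ln^2N$. If $\beta>1/2$, we use $r\le m-2\le(1+\gamma)s/(1-\beta)$. The right-hand side is then at least $N^{-(1+\gamma)\beta/(1-\beta)}$, and $K/\ln^2N<1$. This proves the claim.

By \eqref{eq:count}, the gap is at least $KN^{-(1+\gamma)\alpha-o(1)}$ for each fixed $\gamma$. Since $\alpha\le1/\delta$, it remains to let $\gamma$ tend to zero sufficiently slowly.
\end{proof}

We close this section with two comments on the scope of the theorem. First, Ram\'irez-Pico \& Moreno~\cite{RM} mention three ways to economize on cells: keeping only the latest cuts, subdividing only active regions, and reaggregating regions. The first two still produce $2$-split partitions, so Theorem~\ref{thm:lower} applies to them. Merging does escape the bound. Given the partition according to the largest of $\xi_0,\dots,\xi_{j-1}$, cut each cell by comparing that largest value with $\xi_j$, and merge the pieces in which $\xi_j$ wins. After $K$ rounds the gap is zero, and there are never more than $2K$ cells.

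Second, the obstruction can affect decisions as well as bounds. Let $2\epsilon$ be the lower bound of the theorem and $z^*$ the value of \eqref{eq:peak}. Keep the distribution, and use the recourse cost $\min\{y\ge0\mid y\ge x\xi_k,\ k\in[K]\}$ with first-stage cost $(\epsilon-z^*)x$. The true objective is $\epsilon x$. The aggregated objective is $(\epsilon-\gap(\PP))x$, where $\gap(\PP)$ refers to \eqref{eq:peak}. Every partition covered by the theorem thus returns $x=1$, although $x=0$ is the only optimal solution.

\section{A Matching Refinement Algorithm}\label{sec:upper}

We return to a general problem satisfying (A1)--(A4). For fixed $x\in\X$, the functions $f_k(\xi)=(\lambda^k)^\top(h^\xi-T^\xi x)$ are affine, and $\Q(x,\xi)=\max_kf_k(\xi)$. A \emph{rule} is a labelled $2$-split partition. Its \emph{error at $x$} is $\E[\Q(x,\xi)-f_{\kappa(\xi)}(\xi)]$.

Algorithm~\ref{alg} defines a rule. Each comparison cuts the current cell with a hyperplane, and the cut is omitted if the outcome is constant almost everywhere on that cell.

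\begin{algorithm}[htbp]
\begin{algorithmic}[1]
\REQUIRE An ordering $k_0,\dots,k_K$ of the dual vertices and integers $r\ge0$, $R\ge1$
\ENSURE The label of a point $\xi\in\Omega$
\STATE Set $k:=k_0$ and $u:=0$
\FOR{$j=1,\dots,K$}
\STATE \textbf{if} $u<r$ and $f_{k_j}(\xi)>f_k(\xi)$ \textbf{then} set $k:=k_j$ and $u:=u+1$
\ENDFOR
\STATE \textbf{if} $u<r$ \textbf{then return} $k$
\FOR{$i=1,\dots,R$ and, for each $i$, $k=0,\dots,K$}
\STATE \textbf{if} $f_k(\xi)\ge1-i/R$ \textbf{then return} $k$
\ENDFOR
\end{algorithmic}
\caption{A record scan followed by a threshold scan}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:alg}
For every $x\in\X$, some ordering makes Algorithm~\ref{alg} a rule with at most $(K+1)R\binom{K}{\le r}$ cells and error at most $(\ln(K+1))^r/(r!\,R)$ at $x$.
\end{lemma}

\begin{proof}
The outcome of the first loop is determined by the set of at most $r$ positions at which $k$ changes. The second loop always returns, by (A4), and has at most $(K+1)R$ outcomes. A label returned with $u<r$ is optimal. A label returned by the second loop is within $1/R$ of optimal.

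Now fix $\xi$, rank the indices by $f_k(\xi)$ with ties broken in a fixed way, and choose the ordering uniformly at random. A change at position $j$ requires $k_j$ to outrank all its predecessors. These events are independent and have probabilities $1/(j+1)$~\cite{Ren}. So $r$ changes occur with probability at most
\[
\frac1{r!}\Big(\sum_{j=1}^K\frac1{j+1}\Big)^r\le\frac{(\ln(K+1))^r}{r!}.
\]
Averaging over $\xi$ shows that some ordering has the stated error.
\end{proof}

Accuracy at one point does not control the minimum in \eqref{eq:agg}. The next lemma removes this difficulty at the cost of a factor depending only on $n$. It uses the following theorem of Stromquist \& Woodall~\cite{SW}: given $d$ non-atomic probability measures on a compact interval and $t\in[0,1]$, some union of at most $d$ intervals has measure $t$ under each of them.

\begin{lemma}\label{lem:transfer}
Suppose that for every $x\in\X$ some rule with at most $N_0$ cells has error less than $\epsilon$ at $x$. Then some $2$-split partition with at most $(2n+1)^2N_0$ cells has gap less than $\epsilon$.
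\end{lemma}

\begin{proof}
For a measurable labelling $\kappa$, define the affine function
\[
\phi_\kappa(x)=c^\top x+\E\big[(\lambda^{\kappa(\xi)})^\top(h^\xi-T^\xi x)\big].
\]
If $\kappa$ is constant on the cells of $\PP$, weak duality gives $z(\PP)\ge\min_\X\phi_\kappa$.

As $\kappa$ ranges over the rules with at most $N_0$ cells, the compact convex sets $\{x\in\X\mid\phi_\kappa(x)\le z^*-\epsilon\}$ have empty intersection. By Helly's theorem, this is already so for $n+1$ rules $\kappa_0,\dots,\kappa_n$. By the minimax theorem, some convex combination of $\phi_{\kappa_0},\dots,\phi_{\kappa_n}$ exceeds $z^*-\epsilon$ on all of $\X$. We realize this combination by a single labelling.

Let $\kappa,\kappa'$ be labellings and let $t\in[0,1]$. Take the positive and negative parts of the $n+1$ entries of the row vector $(\lambda^{\kappa'(\xi)}-\lambda^{\kappa(\xi)})^\top[\,h^\xi\ \ T^\xi\,]$. They are the densities, with respect to $\mathbb P$, of $2(n+1)$ finite measures. By (A2), the images of these measures under $\xi\mapsto\xi_1$ are non-atomic. Hence some union $J$ of at most $2(n+1)$ intervals carries a fraction $t$ of each image. The labelling that equals $\kappa'$ when $\xi_1\in J$, and $\kappa$ otherwise, has the affine function $(1-t)\phi_\kappa+t\phi_{\kappa'}$.

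We obtain the required combination by applying this operation $n$ times. At most $4n(n+1)$ endpoints are used, and they cut $\Omega$ into at most $(2n+1)^2$ slabs. On each slab the final labelling agrees with one of the $\kappa_i$. We cut $\Omega$ into these slabs and then refine each slab by its rule.
\end{proof}

\begin{theorem}\label{thm:main}
For fixed $n$ and under \eqref{eq:range}, $\Gamma_b(K,N)=KN^{-\alpha+o(1)}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, apply Lemmas~\ref{lem:alg} and~\ref{lem:transfer} with $r=0$ and $R=\lfloor N/((2n+1)^2(K+1))\rfloor$. This gives $\Gamma_b(K,N)=O(K/N)$. If $R=0$, the same estimate holds because every gap is at most $1$. The case $\beta\le1/2$ follows.

If $\beta>1/2$, then $K=N^{o(1)}$. Fix $\gamma\in(0,1)$, and take $R=1$ and $r=\lfloor(1-\gamma)s/(1-\beta)\rfloor=K^{\beta-o(1)}$. For large $K$, the number of cells is at most
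\[
(2n+1)^2(K+1)(eK/r)^r\le N^{1-\gamma+o(1)}\le N.
\]
Therefore
\[
\Gamma_b(K,N)\le\big(e\ln(K+1)/r\big)^r=N^{-(1-\gamma)\beta/(1-\beta)+o(1)},
\]
and $\gamma$ is arbitrary.
\end{proof}

\begin{corollary}\label{cor:eps}
Fix $t>1$, and let $\epsilon\to0$ with $K=\lceil\ln^t(1/\epsilon)\rceil$ and $2\le b\le K^{o(1)}$. The least $N$ with $\Gamma_b(K,N)\le\epsilon$ is
\[
(1/\epsilon)^{\min\{1,\,t-1\}+o(1)}.
\]
This many cells are needed on instances that $K+1$ convex cells solve exactly.
\end{corollary}

\begin{proof}
For fixed $u>0$ and $N=\lceil\epsilon^{-u}\rceil$, we have $\beta\to1/t$ and $K=N^{o(1)}$. Theorem~\ref{thm:main} gives $\Gamma_b(K,N)=\epsilon^{u/\min\{1,t-1\}+o(1)}$, and the lower bound comes from the instances of Theorem~\ref{thm:lower}. The claim follows because $\Gamma_b$ is non-increasing in $N$.
\end{proof}

The upper bound concerns the size of the best partition. We make no claim about the time needed to find the rules and slabs of Lemma~\ref{lem:transfer}.

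\section{Examples with Independent Demands}\label{sec:ex}

The demands in Theorem~\ref{thm:lower} are dependent. We now consider Problem~\eqref{eq:peak} with independent demands, first with arbitrary marginals and then with uniform ones. Both examples rest on the following two lemmas.

\begin{lemma}\label{lem:indup}
Let the demands be independent, bounded and at most $1$, with densities, and let $N\ge K\ge3$. For every integer $r\ge1$, some $2$-split partition with at most $N$ cells has gap at most $(8K^r\ln^2N/N)^{r+1}$.
\end{lemma}

\begin{proof}
Put $R=N/(4K^r\ln^2N)$, so that the claimed bound is $(2/R)^{r+1}$. We may assume $R\ge2$, and then $r\le\ln N$. Let $L=\lceil(r+1)R\ln R\rceil$. Choose levels $1=t_0>t_1>\dots>t_L$ with $\mathbb P(\max_{k\in[K]}\xi_k\le t_i)=e^{-i/R}$.

For $i=1,\dots,L$, scan $k\in[K]$ for a demand with $\xi_k\ge t_i^+$. If none is ever found, return $0$. Otherwise take the first one found as incumbent, and compare the other demands with the incumbent in turn, replacing it whenever it is beaten. Return the incumbent after $r-1$ replacements or at the end of the list. This rule has at most $LK^r+1\le N$ cells.

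Suppose that the scan stops at level $i$ and the label is not optimal. Then no demand exceeds $t_{i-1}$, at least $r+1$ demands are at least $t_i$, and the error is at most $t_{i-1}^+-t_i^+$. Given that no demand exceeds $t_{i-1}$, the events $\xi_k\ge t_i$ are independent. Their probabilities $p_k$ satisfy $\prod_k(1-p_k)=e^{-1/R}$, so $\sum_kp_k\le1/R$. Hence $r+1$ of them occur with probability at most $R^{-r-1}$. Summing over $i$, these cases contribute at most $R^{-r-1}$ to the expected error.

If the label is $0$, the error is at most $1$ and vanishes unless $\max_{k\in[K]}\xi_k<t_L$. That event has probability $e^{-L/R}\le R^{-r-1}$. By Lemma~\ref{lem:gap}, the gap is at most $2R^{-r-1}$.
\end{proof}

For the lower bounds we keep the notation of Section~\ref{sec:lower}. For $0<\pi\le1/K$, let $\nu_\pi$ be the law of $K$ independent demands, each uniform on $[0,1]$ with probability $\pi$ and uniform on $[-M,0]$ otherwise.

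\begin{lemma}\label{lem:indlow}
Under \eqref{eq:range}, every labelled $b$-split partition of $[-M,1]^K$ with at most $N$ cells satisfies
\[
\E_{\nu_\pi}[\ell]\ge N^{-o(1)}\Big(\frac{\pi K}{m^2}\Big)^m\min_{0\le r\le m-2}\eta_r^{\,r+1}.
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:key}, some pattern $\omega$, of order $r$ say, has $\mu_\omega\{\ell\ge\eta_r/2\}\ge1/(2\Pi)$. We bound the density of $w^\omega$. Choose $i\in G_1$, and condition on $U_i$ and $V_2,\dots,V_p$. Then $w_i^\omega$ is uniform on an interval of length $1/8$, and it determines $V_1$. Given $V_1$, the other coordinates are independent and uniform. Of their intervals, $r$ have length at least $\eta_r/2$ and the rest have length $1/2$. So the density of $w^\omega$ is at most $2^{m+2}\eta_r^{-r}$.

Let $\bar\nu$ be the law of $\Phi(w)$ for an independent $w$ uniform on $B$. Since $w^\omega$ is independent of $(\iota,\zeta)$, we get $\mu_\omega\le2^{m+2}\eta_r^{-r}\bar\nu$. Moreover, $\bar\nu$ is $\nu_\pi$ conditioned on exactly $m$ demands being positive. This event has probability
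\[
\binom Km\pi^m(1-\pi)^{K-m}\ge\frac14\Big(\frac{\pi K}m\Big)^m.
\]
Consequently $\E_{\nu_\pi}[\ell]\ge(\pi K/m)^m\eta_r^{r+1}/(2^{m+6}\Pi)$. The claim follows from \eqref{eq:est} and \eqref{eq:count}.
\end{proof}

\subsection{Arbitrary marginals}

Let $\varphi(s)=\max\{(r+1)(s-r)\mid r=1,2,\dots\}$. This function equals $2(s-1)$ on $[1,4]$ and $3(s-2)$ on $[4,6]$, and it grows like $s^2/4$.

\begin{theorem}\label{thm:ind}
Assume \eqref{eq:range} and $\ln N=K^{o(1)}$. Consider Problem~\eqref{eq:peak} with independent bounded demands that are at most $1$ and have densities. In the worst case over their marginals, the smallest gap of a $b$-split partition with at most $N=K^s$ cells is $K^{-\varphi(s)+o(s^2)}$. The lower bound holds with identical marginals.
\end{theorem}

\begin{proof}
The maximum defining $\varphi(s)$ is attained at some $r\le s$, so Lemma~\ref{lem:indup} gives the upper bound. For the lower bound, apply Lemma~\ref{lem:indlow} with $\pi=1/K$. Here $m\le\ln N=K^{o(1)}$, and hence $m^m=N^{o(1)}$. For $r\ge1$ this yields $\eta_r\ge K^{r-s}N^{-\gamma-o(1)}$. Since $r+1\le Cs$,
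\[
\eta_r^{\,r+1}\ge K^{-\varphi(s)-(C\gamma+o(1))s^2}.
\]
The same estimate holds for $r=0$, because $\varphi(s)\ge0$. The constant $C$ does not depend on $\gamma$, which is arbitrary.
\end{proof}

\subsection{Uniform marginals}

Even for uniform demands, no bound on the number of cells can be polynomial in $K$ and $\log(1/\epsilon)$.

\begin{theorem}\label{thm:unif}
Assume \eqref{eq:range} and $N\ge K^2$, and let $\xi$ be uniform on $[0,1]^K$ in Problem~\eqref{eq:peak}. The smallest gap of a $b$-split partition with at most $N$ cells is $\exp(-\Theta(\ln^2N/\ln K))$, with constants depending only on $\delta$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:indup} with $r=\lfloor s/2\rfloor$ gives a gap of at most $(8\ln^2N/\sqrt N)^{r+1}\le N^{-s/6}$ for large $K$.

For the lower bound, note that all demands are non-negative, so the optimal labelling in Lemma~\ref{lem:gap} can be taken with labels in $[K]$. Apply the map $\xi_k\mapsto(M+1)\xi_k-M$ to every coordinate. It preserves $b$-split partitions and multiplies the loss of this labelling by $M+1$. It sends the uniform distribution to $\nu_\pi$ with $\pi=1/(M+1)$. Now use Lemma~\ref{lem:indlow} with $\gamma=1/2$. Since $M=N^{C+6}$ and $\eta_r\ge N^{-2}$, the gap is at least $N^{-O(m)}=N^{-O(s)}$.
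\end{proof}

For example, reaching gap $e^{-K}$ takes $\exp(\Theta(\sqrt{K\ln K}))$ cells, although $K$ convex cells give gap zero.

\section{Conclusions}\label{sec:concl}

A small exact partition need not be reachable, even approximately, by a small number of hyperplane cuts. Under (A1)--(A4), and in the range \eqref{eq:range}, we have found the exact worst-case exponent of refinement without merging. Splitting cells into $K^{o(1)}$ convex pieces does not improve it. A method of the form \eqref{eq:agg} with a better guarantee must leave this model, for instance by merging cells as in~\cite{SL}, by using non-convex cells, or by creating many pieces at once as in~\cite{FL}.

Our normalization bounds the recourse cost and not the range of the data. Rescaling the instances of Theorem~\ref{thm:lower} to $[-1,1]^K$ leaves a gap of at least $N^{-O(1)}$, but we have not determined the exponent under that normalization. The leading constant in Theorem~\ref{thm:unif} and the rate for $b=K^t$ with $0<t<1$ also remain open.

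\end{document}
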